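# Second Order Estimation of a Distribution Function in Kolmogorov Distance based on Spline Quasi-Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kolmogorov distance is the usual measure of the error made in estimating a distribution function, and to first order the empirical distribution function is minimax for it. In this paper we determine how much is gained at the second order by smoothing. We start from the B-spline Hermite quasi-interpolation (BSHQI) estimator of Tamborrino, Falini and Mazzia and expand its expected Kolmogorov error. The relative gain is proportional to the square root of the stepsize, and for a smooth, positive, non-constant density the best number of bins has order $n^{2/7}$. We then consider all estimators. Over a Hölder ball of densities of any smoothness $s>0$, the minimax value of $\sqrt n$ times the expected error lies below $\sqrt{\pi/2}\,\log 2$ by an amount of exact order $n^{-1/(4s+2)}$, with no logarithmic factor. BSHQI attains this order for $s\le 1$, also with a data-driven number of bins, and a two-level variant attains it for $s>1$.

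**Keywords:** Spline Quasi-Interpolation, Empirical Distribution Function, Kolmogorov Distance, Second Order Minimax Risk

## 1 Introduction

Estimating a Cumulative Distribution Function (CDF) is the first step of many statistical procedures, from goodness-of-fit testing to the construction of the marginals of a copula model. The standard tool is the Empirical CDF (ECDF), which is often replaced by a smooth function. Tamborrino, Falini and Mazzia [19] obtain such a function by integrating a density estimate based on the B-spline Hermite quasi-interpolant (BSHQI) of [15]. They use Rice's rule of $2\lceil n^{1/3}\rceil$ bins, assess the fit with the Kolmogorov–Smirnov and Cramér–von Mises statistics, and leave the optimal bandwidth for future work. Their comparison suggests two questions. Is the spline closer to the true CDF, in Kolmogorov distance, than the ECDF from which it was built? If so, could another estimator gain substantially more?

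First order theory cannot decide these questions. The ECDF is asymptotically minimax by the theorem of Dvoretzky, Kiefer and Wolfowitz [4]. Giné and Nickl [7] constructed adaptive wavelet and spline estimators with the same first order behavior, and Hjort and Walker [10] identified $n^{-1/4}$ as the largest order of bandwidth that keeps a second order kernel estimator within the Kolmogorov–Smirnov band.

A second order theory exists for quadratic losses. There a bandwidth $h$ gives a relative gain of order $h$, and the best bandwidth for a second order kernel has order $n^{-1/3}$, see Azzalini [2], Reiss [16] and Falk [5]. The corresponding minimax problem was solved by Golubev and Levit [8], whose work is the closest to ours. To our knowledge, neither the expansion nor the second order minimax rate is known for the Kolmogorov distance, which has no bias–variance decomposition.

In this work we obtain both. The relative gain has order $\sqrt h$, so it is much larger than for quadratic losses. For Lipschitz densities, the ECDF needs of the order of $n^{5/6}$ additional observations to match a minimax estimator.

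The gain comes from the fact that a grid misses the top of a Brownian path. This effect is well known in simulation and global optimization, see Ritter [17], Asmussen, Glynn and Pitman [1] and Ivanovs [12]. The main new ingredient is the lower bound for all estimators. We transport a posterior distribution to a Brownian bridge that is independent of the data, and evaluate the error of the estimator where the absolute value of this bridge is largest.

Section 2 describes the estimator and collects some properties of the Brownian bridge. Section 3 contains the risk expansion and the optimal number of bins. The minimax theorem is proved in Section 4, a data-driven choice of the bins is analysed in Section 5, and Section 6 gives some final remarks.

## 2 BSHQI distribution function estimation

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $[0,1]$, CDF $F$ and ECDF $F_n$. We write $\|\cdot\|$ for the supremum norm on $[0,1]$ and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The normalized risk of an estimator $T$ is
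$$R_n(T,F):=\sqrt n\,E\|T-F\|.$$

Consider the mesh $x_k=kh$, $k=0,\dots,N$, with $h=1/N$. The BSHQI density estimate is a quadratic spline on this mesh, with coincident auxiliary knots. Its B-spline coefficients are the histogram heights, the first and the last being repeated [19, proof of Theorem 2.1]. We denote its integral by $\hat F_h$.

Let $D_{h,k}g:=g(x_{k+1})-2g(x_k)+g(x_{k-1})$ for $0<k<N$, and $D_{h,0}g=D_{h,N}g:=0$. For $x=x_k+th$ with $0\le t\le1$, define
$$S_hg(x):=(1-t)g(x_k)+t\,g(x_{k+1})+\tfrac16\left[(1-t)^3D_{h,k}g+t^3D_{h,k+1}g\right].\tag{2.1}$$
Let $M_d$ be the centered cardinal B-spline of degree $d$.

**Lemma 2.1.** *We have $\hat F_h=S_hF_n$. Moreover:*

a) *$S_hg(x)$ is a convex combination of the values $g(x_k)$ with $|x_k-x|\le 2h$, and it equals $\sum_kg(x_k)M_3(x/h-k)$ on $[h,1-h]$;*

b) *if $g'$ is Hölder of order $s\le1$ with constant $L$ within distance $2h$ of $x$, then $|S_hg(x)-g(x)|\le Lh^{1+s}$;*

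c) *if $g\in C^3[0,1]$, then $S_hg-g=h^2g''/6+O(h^3)$ uniformly on $[h,1-h]$;*

d) *$S_hg=g$ only if $g$ is affine.*

**Proof.** Let $\lambda_k=(g(x_{k+1})-g(x_k))/h$, with $\lambda_{-1}=\lambda_0$ and $\lambda_N=\lambda_{N-1}$. The derivative of (2.1) is
$$\lambda_k+\tfrac12(1-t)^2(\lambda_{k-1}-\lambda_k)+\tfrac12t^2(\lambda_{k+1}-\lambda_k).$$
For $g=F_n$ this is the BSHQI density, and $S_hF_n(0)=0$.

Point a) follows by collecting coefficients in (2.1). In b), the linear interpolation error is at most $Lh^{1+s}/2$ and the second differences are at most $Lh^{1+s}$ in modulus. Point c) follows from Taylor's formula and $\frac12t(1-t)+\frac16[(1-t)^3+t^3]=\frac16$. In d), equality at the nodes forces all the second differences to vanish. ∎

### 2.1 The Brownian bridge near its maximum

Let $B$ be a standard Brownian bridge and let $\tau$ be the almost surely unique maximizer of $|B|$. Put
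$$\sigma:=\operatorname{sign}B(\tau),\qquad \mu:=E\|B\|=\sqrt{\pi/2}\,\log2,\qquad W:=B\circ F.$$
By the Komlós–Major–Tusnády theorem [13], the sample and $B$ can be coupled so that, with a universal constant $C$,
$$\mathcal E:=\|\sqrt n(F_n-F)-W\|\quad\text{satisfies}\quad E\mathcal E\le C\log n/\sqrt n\qquad(n\ge2).\tag{2.2}$$
In particular $R_n(F_n,F)=\mu+O(\log n/\sqrt n)$.

The oscillation $\omega_I:=\max_IB-\min_IB$ on an interval $I$ satisfies $\|\omega_I\|_p\le C_p|I|^{1/2}$. If $f$ is bounded, then Lemma 2.1 a) and a sum over the cells give
$$E\|S_hW-W\|^p\le C_p\|f\|^{p/2}h^{p/2-1}.\tag{2.3}$$

The next lemma bounds the probability that $|B|$ comes close to its maximum in a given interval, conditionally on the path in that interval.

**Lemma 2.2.** *For $I=[u,v]\subset[0,1]$ and $b\ge0$, let $A_I(b):=\{\|B\|\le\max_I|B|+\omega_I+b\}$. Then, with a universal constant $C$,*
$$\big\|P\big(A_I(b)\mid B|_I\big)\big\|_2\le C(|I|+b^2).$$
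*In particular $\|P(\tau\in I\mid B|_I)\|_2\le C|I|$.*

**Proof.** We may assume that $\ell:=|I|+b^2\le1/8$. Put $m=\max_I|B|+\omega_I+b$ and $e=2\omega_I+b$. Both $m-|B(u)|$ and $m-|B(v)|$ lie in $[0,e]$, and
$$\|e\|_8^2\le C\ell,\qquad\|m\|_8^2\le C\big(u(1-u)+\ell\big).$$

Given $B|_I$, the paths on $[0,u]$ and $[v,1]$ are independent bridges. By the reflection principle, the first stays in $[-m,m]$ with probability at most
$$1-\exp\big(-2m(m-|B(u)|)/u\big)\le 2me/u.$$
The corresponding bound for the second is $2me/(1-v)$.

If $u\ge\ell$ and $1-v\ge\ell$, then $u(1-u)+\ell\le Cu(1-v)$, so the product of the two bounds has $L^2$ norm at most $C\ell$. If $u<\ell$, then $1-v\ge3/4$ and $\|m\|_8^2\le C\ell$, so the second bound alone suffices. The case $1-v<\ell$ is symmetric. ∎

Let $Y$ be a two-sided Bessel process, meaning that $(Y(t))_{t\ge0}$ and $(Y(-t))_{t\ge0}$ are independent three-dimensional Bessel processes started at $0$. Let $U$ be uniform on $[0,1]$, with $Y,U,B$ independent.

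We use two classical facts. Given the time of the maximum of a Brownian motion on a bounded interval, its distances from the maximum before and after that time are independent Brownian meanders [3]. The law of a meander is absolutely continuous with respect to that of the Bessel process [11]. The following consequence is a version for $|B|$ of the limit theorems in [1, 12]. Braces denote the fractional part.

**Lemma 2.3.** *Let $\Gamma(u):=\|B\|-|B(u)|$.*

a) *We have $\displaystyle\lim_{\varepsilon\to0}\limsup_{r\to0}P\Big(\inf_{|u-\tau|\ge r}\Gamma(u)\le\varepsilon\sqrt r\Big)=0$.*

b) *Let $f$ be continuous and positive, and let $x^*=F^{-1}(\tau)$. As $h\to0$, the triple $\big(\tau,\{x^*/h\},h^{-1/2}\Gamma(\tau+h\,\cdot)\big)$ converges in law to $(\tau,U,Y)$, locally uniformly in the last component.*

**Proof.** Consider the event that $\tau\in(2\eta,1-2\eta)$ and $B$ has no zero within distance $\eta$ of $\tau$. Its probability tends to $1$ as $\eta\to0$. On this event $\tau$ maximizes $B$ or $-B$ over $[0,1-\eta]$, where both processes are absolutely continuous with respect to Brownian motion. Hence the law of $(\tau,\Gamma(\tau+\cdot)|_{[-\eta,\eta]})$, restricted to the event, has a density with respect to the product of Lebesgue measure and the law of $Y|_{[-\eta,\eta]}$.

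By scaling, $P(\inf_{|t|\ge r}Y(t)\le\varepsilon\sqrt r)$ does not depend on $r$, and by transience it tends to $0$ with $\varepsilon$. Absolute continuity and $\inf_{|u-\tau|\ge\eta}\Gamma(u)>0$ now give a).

For b), work first under the product measure. By the Riemann–Lebesgue lemma, $\{x^*/h\}$ is asymptotically uniform, even after weighting by an integrable function of $\tau$. The process $h^{-1/2}Y(h\,\cdot)$ has the law of $Y$. On compact sets it is asymptotically independent of any integrable function of $Y$, by Blumenthal's zero-one law and reverse martingale convergence. Approximating the above density in $L^1$ by sums of products, and then letting $\eta\to0$, proves b). ∎

**Corollary 2.4.** *Let $G_h:=\|B\|-\max_k|W(x_k)|\ge0$. There are universal constants $c_0>0$ and $N_0$ such that $P(G_h\ge c_0\sqrt h)\ge1/2$ for all $N\ge N_0$ and all $F$.*

**Proof.** Take $r=ch$ with $c$ small. By Lemma 2.2, the probability that some $F(x_k)$ lies within $r$ of $\tau$ is at most $2Cr(N+1)\le1/4$. Since $G_h=\min_k\Gamma(F(x_k))$, the claim follows from Lemma 2.3 a). ∎

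## 3 Risk expansion and optimal number of bins

We first measure the cost of a small bias. For a Lipschitz function $g$ with $g(0)=g(1)=0$, put
$$Z(g):=\int_0^1g'\,dB,\qquad|g|_*^2:=\int_0^1(g')^2,\qquad Q(g):=E\left[\|B\|\left(Z(g)^2-|g|_*^2\right)\right].$$
By the Cameron–Martin theorem, the law of $B+g$ has density $\exp(Z(g)-|g|_*^2/2)$ with respect to that of $B$. Expanding the exponential and using the symmetry of $B$, we get
$$E\|B+g\|=\mu+\tfrac12Q(g)+O(|g|_*^4),\qquad|g|_*\le1.\tag{3.1}$$
The left side is at least $\mu$ by convexity and symmetry, so $Q$ is a nonnegative quadratic form.

The leading bias term of BSHQI need not vanish at the endpoints. For an arbitrary Lipschitz function $g$ we therefore set $g_\delta(u):=g(u)\min\{1,u/\delta,(1-u)/\delta\}$. By Kolmogorov's formula $1/\|B\|$ has all moments, so every random variable $V\ge0$ satisfies
$$P(\|B\|\le V)\le E(V/\|B\|)^8\le C\|V\|_{16}^8.\tag{3.2}$$

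**Lemma 3.1.**

a) *For each $I=[u,v]$ with $0<u<v<1$ there is $c>0$ such that $E\|B+g\|\ge\mu+ct^2$ whenever $g$ is continuous, $0<t\le1$ and $|g|\ge t$ on $I$.*

b) *For every Lipschitz $g$, the limit $Q(g):=\lim_{\delta\to0}Q(g_\delta)$ exists and is finite. It is positive unless $g\equiv0$.*

**Proof.** In a) we may assume $g\ge t$ on $I$. With $\Xi=2\|B\|-\omega_I$, we have
$$\|B+g\|+\|B-g\|-2\|B\|\ge(2t-\Xi)_+.$$
It is thus sufficient to show that $P(\Xi\le t)\ge ct$.

Let $k$ equal $1$ on $I$ and decrease linearly to $0$ at both ends of $[0,1]$. Write $B=B^\perp+\zeta k$ with $\zeta=Z(k)/|k|_*^2$. The normal variable $\zeta$ is a convex combination of $B(u)$ and $B(v)$, and it is independent of $B^\perp$. Since the bridge has full support, with positive probability $|B^\perp|\le1$ outside $I$, while $\max_IB^\perp$ and $-\min_IB^\perp$ lie in $[3,4]$. On this event the midrange $z$ of $B^\perp$ on $I$ satisfies $|z|\le1/2$, and $|\zeta+z|\le t/2$ implies $\Xi=2|\zeta+z|\le t$. The conditional probability that $|\zeta+z|\le t/2$ is at least $ct$, which proves a).

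For b), Gaussian integration by parts gives $Q(k)=E[\sigma k(\tau)Z(k)]$ for every Lipschitz $k$ vanishing at the endpoints. By (3.2), applied to the maximum of $|B|$ outside $(\delta,1-\delta)$, we have $P(\tau\notin(\delta,1-\delta))\le C\delta^4$. Also $|g_\delta|_*\le C\delta^{-1/2}$. The Cauchy–Schwarz inequality then gives
$$Q(g_\delta-g_{\delta'})\le C\delta^{3/2}\qquad\text{for }\delta/2\le\delta'\le\delta.$$
Since $\sqrt Q$ is a seminorm, the limit exists. If $g\not\equiv0$, apply a) and (3.1) to $\varepsilon g_\delta$ and let $\varepsilon\to0$. This bounds $Q(g_\delta)$ away from zero, uniformly for small $\delta$. ∎

The gain is described by the constant
$$\kappa:=E\min_{t\in\mathbb R}\sum_{j\in\mathbb Z}Y(j-U)M_3(t-j).$$
It is finite, as one sees by taking $t=0$. By [1], it is at least $E\min_jY(j-U)=-\zeta(1/2)/\sqrt{2\pi}\approx0.5826$, where $\zeta$ is now Riemann's function.

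**Theorem 3.2.** *Let $f\in C^2[0,1]$ be positive, and put*
$$\alpha:=\kappa\,E\sqrt{f(F^{-1}(\tau))},\qquad\beta:=\tfrac1{72}\,Q(f'\circ F^{-1}).$$
*If $n\to\infty$ and $nh^4\to0$, then*
$$R_n(\hat F_h,F)=\mu-\alpha\sqrt h+\beta nh^4+o\big(\sqrt h+nh^4\big)+O\big(\log n/\sqrt n\big).$$

**Proof.** We start with the stochastic part $\Delta_h:=\|B\|-\|S_hW\|$. By Lemma 2.1 a), it lies between $0$ and the oscillation of $W$ within distance $2h$ of $x^*=F^{-1}(\tau)$. Let $I_k$ be the image under $F$ of the $2h$-neighborhood of the $k$-th cell. Lemma 2.2 gives
$$E\Delta_h^2\le\sum_kE\big[\omega_{I_k}^2\mathbf 1\{\tau\in I_k\}\big]\le C\sum_k|I_k|^2\le Ch.\tag{3.3}$$

Fix $K>2$ and put $U_h=\{x^*/h\}$. With probability tending to one, for all $|t|\le K$,
$$\|B\|-|S_hW(x^*+ht)|=\sum_j\Gamma\big(F(x^*+h(j-U_h))\big)M_3(t+U_h-j).$$
By Lemma 2.3 b), this process divided by $\sqrt h$ converges in law to
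$$\sum_jY\big(f(x^*)(j-U)\big)M_3(t+U-j).$$
For $|t|>K$, the left side is at least the infimum of $\Gamma(u)$ over $|u-\tau|\ge(K-2)h\min f$. By Lemma 2.3 a), the probability that these values of $t$ affect the minimum vanishes as $h\to0$ and then $K\to\infty$. The scaling of $Y$ and the uniform integrability given by (3.3) now yield
$$E\Delta_h=\alpha\sqrt h+o(\sqrt h).\tag{3.4}$$

We next include the bias. Put
$$\varepsilon=\sqrt nh^2,\qquad\rho=\sqrt h+\varepsilon^2,\qquad\delta=\rho^{1/4},\qquad g=\tfrac16f'\circ F^{-1}.$$
By (2.2), up to $O(\log n/\sqrt n)$ the risk is the expected norm of $S_hW+\sqrt n(S_hF-F)$. We compare this process with $S_h((B+\varepsilon g_\delta)\circ F)$. By Lemma 2.1, their difference is $O(\varepsilon)$ everywhere and $O(\varepsilon h)$ on the set where $2\delta\le F\le1-2\delta$.

Both processes are within $V_0=C\varepsilon+\|S_hW-W\|$ of $W$. Hence both attain their norms on that set unless
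$$\|B\|\le V:=2V_0+\max_{u\notin(2\delta,1-2\delta)}|B(u)|.$$
By (2.3), $\|V\|_{16}\le C\sqrt\delta$. Thus, by (3.2), the expected norms differ by $O(\varepsilon h+\varepsilon\delta^4)=o(\rho)$.

Finally, let $\mathcal L$ be the Cameron–Martin density of the shift $\varepsilon g_\delta$. Since $\varepsilon|g_\delta|_*\le C\rho^{3/8}$, we have $\|\mathcal L-1\|_2\to0$. By (3.1) and (3.3),
$$E\|S_h((B+\varepsilon g_\delta)\circ F)\|=E[(\|B\|-\Delta_h)\mathcal L]=\mu+\tfrac12\varepsilon^2Q(g_\delta)+O(\rho^{3/2})-E\Delta_h+o(\sqrt h).$$
The result follows from (3.4) and Lemma 3.1 b). ∎

**Corollary 3.3.** *If in addition $f$ is not constant, then $\beta>0$ and*
$$\inf_hR_n(\hat F_h,F)=\mu-\big(\tfrac78+o(1)\big)\,\alpha\sqrt{h_{\rm opt}},\qquad h_{\rm opt}:=\Big(\frac{\alpha}{8\beta n}\Big)^{2/7}.$$
*A sequence of stepsizes attains this expansion if and only if $h/h_{\rm opt}\to1$.*

**Proof.** Lemma 3.1 b) gives $\beta>0$. Among sequences with $nh^4\to0$, the claim follows by minimizing $-\alpha\sqrt h+\beta nh^4$.

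Any other sequence has a subsequence along which either $h$ is constant, or $h\to0$ and $nh^4$ is bounded away from zero. In the first case the risk diverges, by Lemma 2.1 d). In the second case it equals $E\|W+\sqrt n(S_hF-F)\|+o(1)$. This stays above $\mu$ by a fixed amount, by Lemmas 2.1 c) and 3.1 a). ∎

**Observation 3.4.** For such a density Rice's rule gains an amount of order $n^{-1/6}$, while the best mesh gains $n^{-1/7}$. To indicate the size of the effect, the tests in [19] use $n=2^{15}$ and hence $64$ bins. For the uniform density, the term $\alpha\sqrt h=\kappa/8$ is then more than $8\%$ of $\mu$.

## 4 Second order minimax risk

For $s,L>0$ put $m=\lceil s\rceil-1$. Let $\mathcal F(s,L)$ be the class of CDFs on $[0,1]$ whose density satisfies
$$|f^{(m)}(x)-f^{(m)}(y)|\le L|x-y|^{s-m}.$$
These densities are uniformly bounded, since each is within $L$ of a polynomial of degree at most $m$ whose $L^1$ norm is at most $1+L$. In this section constants may depend on $s$ and $L$.

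**Theorem 4.1.** *For all $s,L>0$ there are $c,C>0$ such that, for all large $n$,*
$$\mu-Cn^{-1/(4s+2)}\;\le\;\inf_T\sup_{F\in\mathcal F(s,L)}R_n(T,F)\;\le\;\mu-cn^{-1/(4s+2)},$$
*where the infimum is over all estimators. With a suitable $N$ of order $n^{1/(2s+1)}$, the upper bound is attained by $\hat F_h$ if $s\le1$, and by the spline (4.9) if $s>1$.*

### 4.1 Proof of the lower bound

We use the following inequality. Let $t$ have a compactly supported $C^1$ density $\varrho$, and let $Z=\Phi^{-1}(\int_{-\infty}^t\varrho)$, where $\Phi$ is the standard normal CDF. Then, for every real $b$,
$$E(t-b-Z)^2\le E\big(\varrho'(t)/\varrho(t)+t-b\big)^2.\tag{4.1}$$
Indeed, the left side is the squared Wasserstein distance from $\varrho$ to $\mathcal N(b,1)$. It is at most twice the relative entropy by Talagrand's inequality [18], and this is at most the right side by the logarithmic Sobolev inequality [9].

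**First step: the prior.** Let $\delta=\min(s,1/4)$. Let $N=2^J=1/h$ be the largest power of two with $N^{s+1/2}\le c_1L\sqrt n$, where $c_1=c_1(s)$ is small. For large $n$ we have $N^{1+\delta}\le n$. Put
$$r_j^2:=2^{(J-j)(1/2+\delta)},\qquad a_j:=r_j\sqrt{2^j/n},\qquad0\le j\le J.$$
Then $a_{j+1}\ge2^{1/8}a_j$ and $a_J=\sqrt{N/n}\to0$.

We use a dyadic tree prior, as in [6]. A dyadic interval of length $2^{-j}$ is said to have level $j$. For each interval $I$ of level $j<J$, let $\eta_I=a_j\xi_I$, where the $\xi_I$ are independent with density $\pi(\xi)\propto(1-\xi^2)^6$ on $[-1,1]$. Starting from $p([0,1])=1$, give the fractions $(1+\eta_I)/2$ and $(1-\eta_I)/2$ of $p(I)$ to the left and right halves of $I$. The ratio $q_I:=p(I)/|I|$ is a product over the strict ancestors of $I$, so at level $j\le J$
$$Eq_I=1,\qquad|q_I-1|\le Ca_j\le1/4.\tag{4.2}$$

Let $\bar F_p$ be the piecewise linear CDF with these masses on the $N$ cells. If $\Lambda_I$ is the hat function on $I$ of height $|I|^{1/2}/2$, then
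$$\sqrt n\,(\bar F_p(x)-x)=\sum_{|I|>h}c_I\Lambda_I(x),\qquad c_I:=\sqrt{n|I|}\;q_I\eta_I.\tag{4.3}$$

To generate an observation, choose a cell according to $p$. Add to its midpoint $h$ times an independent variable with density $M_d$, where $d=\lceil s\rceil+1$, and reflect the result into $[0,1]$.

The resulting density $f_p$ is a cardinal spline whose coefficients are the values $q_I$ of the cells, extended by reflection. By (4.2), the derivative of order $i\le\lceil s\rceil$ of $f_p-1$ is bounded by $Ca_JN^i$. The Hölder constant is therefore at most $Ca_JN^s\le L$, by the choice of $c_1$. So the CDF $F_p$ belongs to $\mathcal F(s,L)$.

The difference $F_p(x)-\bar F_p(x)$ is linear in the cell masses and vanishes for uniform $p$. It involves at most $d+2$ cells, with coefficients bounded by one. Thus
$$\sqrt n\|F_p-\bar F_p\|\le C\sqrt n\,ha_J=C\sqrt h.$$
It is now sufficient to prove that every estimator $T$, which we may truncate to take values in $[0,1]$, satisfies
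$$\sqrt n\,E\|\bar F_p-T\|\ge\mu-C\sqrt h.\tag{4.4}$$
From here on, expectations include the prior.

**Second step: a bridge independent of the data.** Let $\mathcal X$ consist of the observations, the cells chosen to generate them, and any randomization used by $T$. Let $n_I^-$ and $n_I^+$ count the chosen cells in the left and right halves of $I$. Given $\mathcal X$, the $\eta_I$ are independent, with densities proportional to
$$\pi(\eta/a_j)\,(1+\eta)^{n_I^-}(1-\eta)^{n_I^+}.\tag{4.5}$$

Let $Z_I$ be $\Phi^{-1}$ of the corresponding posterior CDF evaluated at $\eta_I$. At levels $j\ge J$, let the $Z_I$ be new independent standard normal variables. All the $Z_I$ are then i.i.d. standard normal and independent of $\mathcal X$. By Lévy's construction,
$$B:=\sum_IZ_I\Lambda_I$$
is a Brownian bridge independent of $\mathcal X$, and $Z_I$ is a function of $B|_I$. In the rest of this proof, $\tau$ and $\sigma$ refer to this bridge.

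Put $\ell_I:=\sigma\Lambda_I(\tau)$. By Lemma 2.2,
$$E|e\,\ell_I|\le C|I|^{3/2}\|e\|_2\qquad\text{for every function }e\text{ of }(\mathcal X,Z_I).\tag{4.6}$$
In particular $\mu=E[\sigma B(\tau)]=\sum_IE[Z_I\ell_I]$, and the levels $j\ge J$ contribute $O(\sqrt h)$ to this sum.

Independence and the symmetry $B\mapsto-B$ give $E[\sigma(\tau-T(\tau))]=0$. Therefore, by (4.3),
$$\sqrt n\,E\|\bar F_p-T\|\ge\sqrt n\,E\big[\sigma(\bar F_p-T)(\tau)\big]\ge\mu-C\sqrt h+\sum_{|I|>h}E[(c_I-Z_I)\ell_I].\tag{4.7}$$
The right side no longer depends on the estimator.

**Third step: one coefficient.** Fix $I$ of level $j<J$ and drop the indices. Put
$$\lambda=n|I|,\qquad\nu=n^-+n^+,\qquad y=n^--n^+,\qquad w=\max(\nu/\lambda,1/2).$$
Note that $r=a\sqrt\lambda\ge1$, so $1/\lambda\le a^2$.

Given $p$, both $\nu-\lambda q$ and $y-\nu\eta$ are sums of $n$ independent bounded centered variables, with total variance $O(\lambda)$. Since $q\ge3/4$, we also have
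$$|w-q|\le|\nu/\lambda-q|,\qquad0\le w-\nu/\lambda\le4(\nu/\lambda-q)^2.$$
Rosenthal's inequality gives, conditionally on $p$ and for every $k\ge2$,
$$\|y-\nu\eta\|_k\le C_k\sqrt\lambda,\qquad\|w-q\|_k\le C_k/\sqrt\lambda,\qquad\|\lambda w-\nu\|_k\le C_k.\tag{4.8}$$

We first estimate the prior score $\psi=\pi'/\pi$ at $\xi$ from the data. Set
$$\hat\xi=\frac{y}{a\lambda w},\qquad\hat\psi=\psi(\hat\xi)\,\mathbf 1\{|\hat\xi|\le1-1/r\},\qquad z=1-|\xi|.$$
By (4.8), $E[(\hat\xi-\xi)^4\mid p]\le Cr^{-4}$. If $z\ge2/r$ and $|\hat\xi-\xi|\le z/2$, then $|\hat\psi-\psi(\xi)|\le C|\hat\xi-\xi|/z^2$. The complementary event has conditional probability at most $C(rz)^{-4}$, and on it $|\hat\psi-\psi(\xi)|\le C(r+1/z)$. Hence
$$E(\hat\psi-\psi(\xi))^2\le Cr^{-2}Ez^{-6}\le Cr^{-2}.$$

Let $\varrho$ be the posterior density of $t=\sqrt{\lambda w}\,\eta$, and let $b=(y+\hat\psi/a)/\sqrt{\lambda w}$, which is a function of $\mathcal X$. Differentiating (4.5) gives
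$$\frac{\varrho'(t)}{\varrho(t)}+t-b=\frac1{\sqrt{\lambda w}}\left[\frac{\psi(\xi)-\hat\psi}{a}+\frac{\eta^2(y-\nu\eta)}{1-\eta^2}+(\lambda w-\nu)\eta\right].$$
The $L^2$ norm of the right side is at most $C(r^{-2}+a^2)$. Applying (4.1) conditionally on $\mathcal X$ and centering, we obtain
$$t=E[t\mid\mathcal X]+Z+e,\qquad\|e\|_2\le C(r^{-2}+a^2),$$
where $e$ is a function of $(\mathcal X,Z)$. Since $c_I=qt/\sqrt w$, it follows that
$$c_I-Z=q\sqrt\lambda\,E[\eta\mid\mathcal X]+(\sqrt w-1)Z+\frac{q-w}{\sqrt w}Z+\frac q{\sqrt w}e.$$
We multiply by $\ell_I$ and bound the four expectations.

- The first is zero. Let $\mathcal C$ be the vector of counts of the intervals of level $j$. By (4.5), the variables $\eta_{I'}$ of the strict ancestors of $I$ are functions of $(\mathcal C,B)$, and hence so is $q\ell_I$. Since $B$ is independent of $\mathcal X$, the conditional mean of $E[\eta\mid\mathcal X]$ given $(\mathcal C,B)$ is $E[\eta\mid\mathcal C]$. This vanishes, because $\eta$ is centered and independent of $\mathcal C$.

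- The second equals $E(\sqrt w-1)\,E[Z\ell_I]$. We have $\sqrt w-1=\frac12(w-1)-\frac12(\sqrt w-1)^2$ and $E\nu=\lambda$. So (4.2) and (4.8) give $|E(\sqrt w-1)|\le C(1/\lambda+a^2)$. By (4.6), the term is $O(|I|^{3/2}a^2)$.

- For the third we use Hölder's inequality, (4.8) and $P(\tau\in I)\le C|I|$. Its modulus is at most $C\lambda^{-1/2}|I|^{1/2}|I|^{1-\delta/2}=Cn^{-1/2}|I|^{1-\delta/2}$.

- The fourth is $O(|I|^{3/2}(r^{-2}+a^2))$, by (4.6) and $q/\sqrt w\le2$.

**Fourth step: summation.** There are $2^j$ intervals of level $j$. The modulus of the last sum in (4.7) is therefore at most
$$C\sum_{j<J}\left[2^{-j/2}(r_j^{-2}+a_j^2)+\frac{2^{j\delta/2}}{\sqrt n}\right]\le C\left[\frac1{\sqrt N}+\frac{N^{1/2+\delta}}n+\frac{N^{\delta/2}}{\sqrt n}\right]\le C\sqrt h,$$
because $N^{1+\delta}\le n$. This proves (4.4), and $\sqrt h$ has order $n^{-1/(4s+2)}$. ∎

### 4.2 Proof of the upper bound

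We return to the coupling (2.2). If $s\le1$, Lemma 2.1 and Corollary 2.4 give
$$R_n(\hat F_h,F)\le\mu-\tfrac12c_0\sqrt h+L\sqrt n\,h^{1+s}+C\log n/\sqrt n.$$
It is sufficient to take $N=\lceil(4L\sqrt n/c_0)^{2/(2s+1)}\rceil$.

For $s>1$ we correct the bias on a coarser mesh of stepsize $H=Kh$, where the integer $K$ divides $N$. This follows the idea of Tukey's twicing. Let $P_H$ be a local spline quasi-interpolant of degree $d=\max(3,\lceil s\rceil)$ based on point values [14]. We use its standard properties: it is linear, is bounded uniformly in $H$, reproduces polynomials of degree $d$, and satisfies
$$|(P_Hg)''(x)|\le CH^{-2}\sup_{|y-x|\le(d+1)H}|g(y)|.$$
Define
$$\tilde F:=P_HF_n+S_h(F_n-P_HF_n).\tag{4.9}$$
Up to an error of norm $C\mathcal E$, the process $\sqrt n(\tilde F-F)$ equals
$$S_hW+(\mathrm{Id}-S_h)P_HW+\sqrt n\,(\mathrm{Id}-S_h)(P_HF-F).\tag{4.10}$$
Taylor's formula gives $\|(P_HF-F)''\|\le CH^{s-1}$. By Lemma 2.1 b), the last term of (4.10) has norm at most $CK^{s-1}\sqrt n\,h^{1+s}$.

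Bounding the middle term in supremum norm would lose a logarithm, so we localize it. Let $I_i$ be the image under $F$ of an interval containing the $2h$-neighborhood of the $i$-th coarse cell. On that cell, $|S_hW|$ is bounded both by $\|B\|-G_h$ and by $\max_{I_i}|B|$, hence by their average. Consequently, if a function $\phi$ satisfies $|\phi|\le b_i$ on the $i$-th coarse cell for every $i$, then
$$\|S_hW+\phi\|\le\|B\|-\tfrac12G_h+\sum_ib_i\,\mathbf 1\Big\{\|B\|\le\max_{I_i}|B|+2b_i\Big\}.\tag{4.11}$$

Take $\phi=(\mathrm{Id}-S_h)P_HW$ and neighborhoods of radius $(d+3)H$. Since $P_H$ reproduces constants, we may use $b_i=CK^{-2}\omega_{I_i}$. For large $K$, the $i$-th event in (4.11) is contained in $A_{I_i}(0)$. By Lemma 2.2 and the bound on $\|f\|$, the expectation of the sum is at most
$$CK^{-2}\sum_i|I_i|^{3/2}\le CK^{-3/2}\sqrt h.$$

Fix $K$ so that this is at most $c_0\sqrt h/16$. Then take for $N$ the smallest multiple of $K$ for which the above bound on the last term of (4.10) is also at most $c_0\sqrt h/16$. This $N$ has order $n^{1/(2s+1)}$. Since $EG_h\ge c_0\sqrt h/2$, we obtain
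$$R_n(\tilde F,F)\le\mu-\tfrac18c_0\sqrt h+C\log n/\sqrt n.\qquad∎$$

**Observation 4.2.** The spline $\tilde F$ need not be monotone. Taking its running maximum and truncating to $[0,1]$ does not increase its Kolmogorov error.

**Observation 4.3.** By (2.2), the number of additional observations that the ECDF needs to reach the minimax expected error has exact order $n^{(4s+1)/(4s+2)}$. For $s=1$, the number of bins in Theorem 4.1 has the order $n^{1/3}$ of Rice's rule.

## 5 Data-driven choice of the number of bins

The mesh of Section 4.2 depends on $s$ and $L$. We now show that, for $s\le1$, it can be chosen from the data with no loss in the order of the gain. The rule is of Lepski type and ends with a safeguard as in [7, Remark 1]. It tests a fourth moment of the bias, since thresholds in supremum norm would introduce a logarithm.

Let $\mathcal H$ be the set of powers of two in $[1/n,n^{-1/4}]$. Let $F^{(1)},\dots,F^{(4)}$ be the ECDFs of four disjoint subsamples of size $\lfloor n/4\rfloor$. Then
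$$\hat\Psi_h:=\frac{n^2}h\sum_k\prod_{i=1}^4D_{h,k}F^{(i)}\qquad\text{is unbiased for}\qquad\Psi_h:=\frac{n^2}h\sum_k(D_{h,k}F)^4.$$
Given $0<\gamma\le1$, the procedure is the following.

1. Accept $h\in\mathcal H$ if $\hat\Psi_{h'}\le\gamma(h'/h)^{1/4}$ for all $h'\le h$ in $\mathcal H$.
2. Let $\hat h$ be the largest accepted stepsize.
3. Return $F^*=\hat F_{\hat h}$ if $\hat h$ exists and $\sqrt n\|\hat F_{\hat h}-F_n\|\le1/\log n$. Otherwise return $F^*=F_n$.

**Theorem 5.1.** *For every $A>0$ there are $\gamma,c>0$ such that, for all $0<s\le1$, all $0<L\le A$ and all $n\ge n_0(s,L,A)$,*
$$\sup_{F\in\mathcal F(s,L)}R_n(F^*,F)\le\mu-c\,(L^2n)^{-1/(4s+2)}.$$

**Proof.** Here $\|f\|\le1+A$, and the constants $C$ depend only on $A$. The symbols $O$ and $o$ may also depend on $\gamma,s,L$. All stepsizes belong to $\mathcal H$.

We start with the variance of $\hat\Psi_h$. Write $D_k=D_{h,k}F$, and let $\Sigma$ be the covariance matrix of $(D_{h,k}F^{(1)})_k$. Each observation enters at most two second differences, so $\sum_l|\Sigma_{kl}|\le v:=Ch/n$. Using $|(x+y)^4-x^4|\le C(|x|^3|y|+y^4)$ and $\sum D_k^6\le(\sum D_k^4)^{3/2}$, we get
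$$\begin{aligned}\operatorname{Var}\hat\Psi_h&=\frac{n^4}{h^2}\sum_{k,l}\big[(D_kD_l+\Sigma_{kl})^4-(D_kD_l)^4\big]\\&\le C\frac{n^4}{h^2}\Big(v\sum_kD_k^6+\frac{v^4}h\Big)\le C\big(\sqrt h\,\Psi_h^{3/2}+h\big).\end{aligned}\tag{5.1}$$

Let $h_1$ be the largest $h$ such that $\Psi_{h'}\le2\gamma(h'/h)^{1/4}$ for all $h'\le h$. Since $\Psi_h\le n^2L^4h^{2+4s}$, for large $n$ we have
$$h_1\ge\tfrac12\sqrt\gamma\,(L^2n)^{-1/(2s+1)},\qquad h_0:=2^{-8}h_1\in\mathcal H.\tag{5.2}$$

In each test for $h_0$, the mean $\Psi_{h'}$ is at most half the threshold. By (5.1) and Chebyshev's inequality, $h_0$ is rejected with probability
$$O\Big(\sum_{h'\le h_0}\big[(h')^{3/8}h_0^{1/8}+(h'h_0)^{1/2}\big]\Big)=O(\sqrt{h_1}).$$
If $2h_1\in\mathcal H$, then in some test for $2h_1$ the mean exceeds twice the threshold. By (5.1) again, $2h_1$ is accepted with probability $O(\sqrt{h_1})$. When it is rejected, so is every larger stepsize. Hence $h_0\le\hat h\le h_1$ with probability $1-O(\sqrt{h_1})$.

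We now bound the bias. Let $b_i$ be the maximum of $\sqrt n|S_hF-F|$ over $h\le h_1$ and over the $i$-th closed cell of the mesh $h_1$. Use (2.1) and telescope the linear interpolants of $F$ down to the finest mesh in $\mathcal H$. This gives
$$b_i\le\sum_{h'\le h_1}\ \max_{k:\ kh'\in\text{cell }i}\sqrt n\,|D_{h',k}F|+C/\sqrt n.$$
Since $nh_1\to\infty$, Minkowski's inequality yields, for large $n$,
$$\Big(\sum_ib_i^4\Big)^{1/4}\le\sum_{h'\le h_1}(2h'\Psi_{h'})^{1/4}+\frac{C}{h_1^{1/4}\sqrt n}\le C(\gamma h_1)^{1/4}.\tag{5.3}$$

For each of the nine stepsizes in $[h_0,h_1]$ we have
$$\sqrt n\|\hat F_h-F_n\|\le\max_ib_i+\|S_hW-W\|+2\mathcal E.$$
By (5.3), (2.3) and (2.2), this exceeds $1/\log n$ with probability $O(h_1\log^4n+\log^2n/\sqrt n)=o(\sqrt{h_1})$. So the event $\Omega$ that $h_0\le\hat h\le h_1$ and $F^*=\hat F_{\hat h}$ has probability $1-O(\sqrt{h_1})$.

Outside $\Omega$, the safeguard gives $\sqrt n\|F^*-F\|\le\|B\|+\mathcal E+1/\log n$. On $\Omega$ we apply (4.11) with coarse stepsize $h_1$ and neighborhoods of radius $2h_1$. Since the meshes are nested, $G_{\hat h}\ge G_{h_0}$. Lemma 2.2 and Corollary 2.4 then give
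$$R_n(F^*,F)\le\mu-\tfrac14c_0\sqrt{h_0}+C\sum_ib_i(h_1+b_i^2)+o(\sqrt{h_1}).$$
The sum has $1/h_1$ terms, so by (5.3) and Hölder's inequality it is at most $C\gamma^{1/4}\sqrt{h_1}$. Choosing $\gamma$ small in terms of $A$ and using (5.2) completes the proof. ∎

## 6 Conclusions

We have shown that, with a suitable mesh and for large samples, the BSHQI distribution function has a smaller expected Kolmogorov error than the ECDF. For a fixed smooth, positive, non-constant density, the best number of bins has order $n^{2/7}$. Over a Hölder ball of smoothness $s$, the largest relative gain that any estimator can guarantee has exact order $n^{-1/(4s+2)}$, and local spline quasi-interpolation achieves it.

The results are asymptotic and assume a known bounded interval containing the support. We have not determined the sharp constant in Theorem 4.1, and the data-driven rule covers only $s\le1$. Another open direction is the weighted case needed for copula mixtures in [19], where the weights are themselves estimated.
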